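\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short convergence proof for the Ulm--Kogan iterative process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Kogan et al.\ for a
Newton-type process in Banach spaces in which the derivative is inverted only
at the initial point. The hypotheses (a bound $K$ on the second derivative in
a given ball, and the condition $B^2\eta K\le a=0.477\ldots$ on the initial
data) and the error bound are unchanged. We show directly that one quantity,
formed from the current approximation and the current approximate inverse,
is at most squared at each step, up to a constant factor. The theorem then
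follows by summing geometric series.
\end{abstract}

\noindent\textbf{Keywords:} Ulm's method, inversion-free iteration, semilocal
convergence, Banach space.

\section{Introduction}\label{intro}

Each step of Newton's method involves a new linear problem, and for large
systems this is often the main cost. One remedy is to keep an approximate
inverse of the derivative and to correct it, by multiplications only, as the
iteration proceeds. Such a process was proposed by Ulm \cite{Ulm} and by
Kogan \cite{Ko1974}.

Kogan, Sapir, Sapir, Sapir and Sapir \cite[Theorem 1]{KS} gave conditions on
the initial approximation which guarantee that a solution exists and that the
process converges to it, with an explicit error bound. Their proof majorizes
the process by a system of coupled numerical sequences, and then analyzes
that system.

Here we prove the same theorem, with the same constants, without
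constructing such a system. The argument consists of a lemma about a single
step and a short induction. Its only analytic tools are the mean value
inequality and Taylor's formula.

\subsection{General Setup}\label{setup}

Let $X$ and $Y$ be Banach spaces, and let $P$ be a twice Fr\'echet
differentiable operator from an open subset of $X$ to $Y$. We look for a
solution of
\begin{equation}\label{eq}
P(x)=0.
\end{equation}
Starting from a point $x_0$ at which the bounded inverse
$U_0=[P'(x_0)]^{-1}$ exists, we put
\begin{equation}\label{iter}
x_{n+1}=x_n-U_nP(x_n),\qquad
U_{n+1}=[2I-U_nP'(x_{n+1})]\,U_n,\qquad n=0,1,\ldots
\end{equation}
The letter $I$ denotes the identity of $X$ or of $Y$, as appropriate.

\subsection{Structure of the Paper}

Section~\ref{prev} reviews earlier work and says what we take from it.
In Section~\ref{main} we state the theorem, explain the idea of the proof, and
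specialize the result to systems of equations. Section~\ref{num} contains a
small example, and Section~\ref{summ} a summary. The complete proof is in the
appendix, which relies only on the notation of Subsections~\ref{setup}
and~\ref{conv}.

\section{Previous Results}\label{prev}

\subsection{Iterative Methods without Inversion}

The model for theorems of this kind is Kantorovich's analysis of Newton's
method \cite{Kan}. There one dimensionless quantity is followed from step to
step, and we imitate this feature.

For a fixed matrix, the second formula in \eqref{iter} is the iteration of
Schulz \cite{Schulz}, and the fact that it squares the residual goes back to
him. Ulm \cite{Ulm} studied \eqref{iter} assuming that a solution exists.
Theorems which also yield existence were obtained by Vaarmann \cite{Vaa} and by
Diaconu and P\u{a}v\u{a}loiu \cite{DP}; see also \cite{Bur,Hald}. The process
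has since been treated by nondiscrete induction \cite{PP}, under regular
smoothness \cite{GW}, and by systems of recurrence relations \cite{GHR,EH}.
In particular, the idea of estimating $\norm{P(x_n)}$ together with
$\norm{I-P'(x_n)U_n}$, through a pair of coupled recurrences, belongs to this
literature \cite{DP,GHR,EH}.\footnote{Apart from \cite{KS}, this account rests
on abstracts, excerpts and recollection, not on a comparison with the full
texts. No result of these papers is used below.}

\subsection{The Proof of Kogan et al.}

The closest work is \cite{KS}, which contains the only proof known to us of
Theorem~\ref{thm} with its particular constants. That proof defines four
coupled sequences $\alpha_k,\beta_k,A_k,c_k$ and three derived sequences
$\varepsilon_k,q_k,\gamma_k$, and establishes five inequalities by
simultaneous induction. Elimination gives a three-term recurrence for $q_k$,
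and from it the inequality
$q_k\le\bigl(1+\frac12(1+q_{k-1})^2\bigr)q_{k-1}^2$, numbered (29) there. The
step lengths are then recovered from a formula for
$\varepsilon_k/\varepsilon_{k-1}$, by a further induction and a comparison of
constants.

Our inequality for $\delta_n$ below is the counterpart of their (29), and the
norm estimates for a single step are the standard ones, also used in
\cite{KS}. Our contribution is to prove that inequality directly for the
iterates, by completing a square, and to observe that the same quantity bounds
the factor by which $\norm{P(x_n)}$ decreases. The bound for the step lengths
is then a plain product. This removes the auxiliary sequences, the three-term
recurrence and the analysis of the ratios.

\section{Main Results}\label{main}

\subsection{Convergence of the Iterative Process}\label{conv}

\subsubsection{Sufficient Conditions for Convergence}

\begin{theorem}[Kogan et al.\ \cite{KS}]\label{thm}
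Denote by $a\in(0.477,\,0.478)$ the real root of $a^3+2a^2+3a-2=0$. In the
setting of Subsection~\ref{setup}, suppose that the numbers $B,\eta,K$
satisfy:
\begin{itemize}
\item[$1^\circ$] $\norm{U_0}\le B$ and $\norm{P(x_0)}\le\eta$;
\item[$2^\circ$] $P$ is defined, and $\norm{P''(x)}\le K$, on the ball
\[
G=\Bigl\{x:\ \norm{x-x_0}\le\frac{2-a-a^2}{2(1-a-a^2)}\,B\eta\Bigr\};
\]
\item[$3^\circ$] $h=B^2\eta K\le a$.
\end{itemize}
Put
\[
N_1=\frac{h^2+2h+3}{2},\qquad S=\frac{2(1+h)}{h^2+2h+3}.
\]
Then the approximations \eqref{iter} remain in $G$ and converge to a solution
$x^*\in G$ of \eqref{eq}, and for all $n\ge1$
\begin{equation}\label{err}
\norm{x_n-x^*}\le
\frac{h(1+h)}{2}\,\frac{S^{n-1}}{1-S}\,(N_1h)^{2^n-2}B\eta .
\end{equation}
\end{theorem}

Here $0^0=1$. In \cite[Theorem 1]{KS} the relation \eqref{err} is misprinted
as an equality; the inequality is what is proved and applied there. The range
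of $n$ is not specified in \cite{KS}, and the argument given there covers
$n\ge1$. Remark~\ref{zero} shows that \eqref{err} also holds for $n=0$
whenever its right-hand side is defined, that is, for $h>0$.

\subsubsection{Sketch of the Convergence Proof}

Define the \emph{defect} of the $n$-th approximation by
\begin{equation}\label{defect}
\delta_n=\norm{I-P'(x_n)U_n}+K\norm{U_n}^2\norm{P(x_n)} .
\end{equation}
Call the two summands $r$ and $s$. The first measures the error in the
inverse, and the second is the current value of Kantorovich's parameter.
Initially $r=0$ and $s\le h$.

As long as $\delta_n\le h$, a step inside $G$ multiplies $\norm{U_n}$ by at
most $1+h$ and $\norm{P(x_n)}$ by at most $r+\frac s2$, and it replaces $r$ by
at most $(r+s)^2$. There is no need to follow $r$ and $s$ separately, because
\begin{equation}\label{square}
s\Bigl(r+\frac s2\Bigr)\le\frac{(r+s)^2}{2}.
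\end{equation}
This gives $\delta_{n+1}\le N_1\delta_n^2$, and it accounts for the constants
of the theorem. Condition $3^\circ$ says that $N_1h\le1$. The number
$S=(1+h)/N_1$ weighs the growth of $\norm{U_n}$ against the decay of
$\norm{P(x_n)}$. The radius of $G$ is the bound $B\eta$ for the first step
plus a geometric series with ratio $a+a^2$.

\subsection{Nonlinear Systems of Equations}

Let $P=(f_1,\ldots,f_m)$ be twice differentiable on an open subset of
$\mathbb{R}^m$. Suppose that the Jacobian matrix at $x_0$ has determinant
$\Delta\ne0$, and denote its cofactors by $A_{ij}$. The two applications in
\cite[Theorems 2 and 3]{KS} take the following form.

\begin{theorem}\label{sys}
Let $L\ge0$, and choose a norm and constants $B,K$ in one of two ways:
\begin{itemize}
\item[(i)] the maximum norm, $B\ge|\Delta|^{-1}\sum_{i,j}|A_{ij}|$ and
$K\ge m^2L$;
\item[(ii)] the Euclidean norm, $B\ge\sqrt\lambda$ and $K\ge m\sqrt m\,L$,
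where $\lambda$ is the largest eigenvalue of $U_0U_0^T$.
\end{itemize}
Suppose that $\norm{P(x_0)}\le\eta$, that $B^2\eta K\le a$, and that all
second partial derivatives of the $f_i$ are defined and bounded in modulus by
$L$ on $G$. Then the conclusions of Theorem~\ref{thm} hold.
\end{theorem}

Indeed, $\norm{U_0}\le B$ in both cases. Each component of $P''(x)(u,v)$ has
modulus at most $L\sum_j|u_j|\sum_k|v_k|$, whence $\norm{P''(x)}\le K$ on $G$.

\section{Numerical Results}\label{num}

To see how the defect behaves, take $P(x)=x^2-2$ and $x_0=2$. The conditions
of Theorem~\ref{thm} hold with $B=\frac14$, $\eta=2$ and $K=2$, so that
$h=\frac14$, $N_1=\frac{57}{32}$ and $S=\frac{40}{57}$. The table compares the
defect and the error with their bounds (the entries are rounded).

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$n$ & $x_n$ & $\delta_n$ & $(N_1h)^{2^n}/N_1$ & $|x_n-\sqrt2|$ &
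bound \eqref{err}\\
\hline
1 & 1.500000 & $1.11\cdot10^{-1}$ & $1.11\cdot10^{-1}$ &
$8.58\cdot10^{-2}$ & $2.62\cdot10^{-1}$\\
2 & 1.421875 & $1.76\cdot10^{-2}$ & $2.21\cdot10^{-2}$ &
$7.66\cdot10^{-3}$ & $3.65\cdot10^{-2}$\\
3 & 1.414329 & $3.93\cdot10^{-4}$ & $8.68\cdot10^{-4}$ &
$1.15\cdot10^{-4}$ & $1.01\cdot10^{-3}$\\
\hline
\end{tabular}
\end{center}

In this example $\delta_1=\frac{57}{512}=N_1\delta_0^2$, so the inequality for
the defect is attained at the first step.

\section{Summary}\label{summ}

\begin{enumerate}
\item Under conditions $1^\circ$--$3^\circ$, the process is controlled by the
single quantity \eqref{defect}. The resulting estimate for the step lengths
gives both the region $G$ and the error bound.
\item The second derivative enters the proof only through \eqref{calc} below.
Hence Theorem~\ref{thm} remains true if $P$ is only once differentiable, with
$P'$ Lipschitz on $G$ with constant $K$.
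\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{Bur} W. Burmeister, Inversionsfreie Verfahren zur L\"osung
nichtlinearer Operatorgleichungen, Z. Angew. Math. Mech. 52 (1972) 101--110.

\bibitem{DP} A. Diaconu, I. P\u{a}v\u{a}loiu, Sur quelques m\'ethodes
it\'eratives pour la r\'esolution des \'equations op\'erationnelles,
Rev. Anal. Num\'er. Th\'eor. Approx. 1 (1972) 45--61.

\bibitem{EH} J. A. Ezquerro, M. A. Hern\'andez, The Ulm method under mild
differentiability conditions, Numer. Math. 109 (2008) 193--207.

\bibitem{GW} A. Galperin, Z. Waksman, Ulm's method under regular smoothness,
Numer. Funct. Anal. Optim. 19 (1998) 285--307.

\bibitem{GHR} J. M. Guti\'errez, M. A. Hern\'andez, N. Romero, A note on a
modification of Moser's method, J. Complexity 24 (2008) 185--197.

\bibitem{Hald} O. H. Hald, On a Newton--Moser type method, Numer. Math. 23
(1975) 411--426.

\bibitem{Kan} L. V. Kantorovich, Functional analysis and applied mathematics
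[Russian], Uspekhi Mat. Nauk 3 (1948) 89--185.

\bibitem{Ko1974} T. I. Kogan, Iterative method of order 2 for non-linear
functional equation, Sib. Math. J. 15(5) (1974), as cited in \cite{KS}.

\bibitem{KS} T. Kogan, A. Sapir, L. Sapir, E. Sapir, A. Sapir, Iterative
process of order 2 without inverting the derivative, arXiv:2105.05740 (2021).

\bibitem{PP} F. A. Potra, V. Pt\'ak, Nondiscrete induction and an
inversion-free modification of Newton's method, \v{C}asopis P\v{e}st. Mat. 108
(1983) 333--341.

\bibitem{Schulz} G. Schulz, Iterative Berechnung der reziproken Matrix,
Z. Angew. Math. Mech. 13 (1933) 57--59.

\bibitem{Ulm} S. Ulm, On iterative methods with successive approximation of
the inverse operator [Russian], Izv. Akad. Nauk Est. SSR 16 (1967) 403--411.

\bibitem{Vaa} O. Vaarmann, On some iterative methods with successive
approximation of the inverse operator, I [Russian], Izv. Akad. Nauk Est. SSR
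17 (1968) 379--390.
\end{thebibliography}

\section{Appendix}

Assume $1^\circ$--$3^\circ$. Since $G$ is convex, the mean value inequality
and Taylor's formula give, for $x,\,x+v\in G$,
\begin{equation}\label{calc}
\norm{P'(x+v)-P'(x)}\le K\norm v,\qquad
\norm{P(x+v)-P(x)-P'(x)v}\le\tfrac12K\norm v^2 .
\end{equation}
Note also that $N_1=1+\frac12(1+h)^2$.

\begin{lemma}\label{step}
If $x_k,x_{k+1}\in G$ and $\delta_k\le h$, then
\[
\norm{U_{k+1}}\le(1+h)\norm{U_k},\qquad
\norm{P(x_{k+1})}\le\delta_k\norm{P(x_k)},\qquad
\delta_{k+1}\le N_1\delta_k^2 .
\]
For $k=0$, the second inequality holds with $\delta_0/2$ in place of
$\delta_0$.
\end{lemma}

\begin{proof}
Write $\delta_k=r+s$, where $r=\norm{I-P'(x_k)U_k}$ and
$s=K\norm{U_k}^2\norm{P(x_k)}$. Let $E=I-P'(x_{k+1})U_k$. By \eqref{iter},
\[
U_{k+1}=U_k(I+E),\qquad I-P'(x_{k+1})U_{k+1}=I-(I-E)(I+E)=E^2 .
\]
By \eqref{calc} with $x=x_k$ and $v=-U_kP(x_k)$,
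\begin{align*}
\norm E&\le r+K\norm v\norm{U_k}\le r+s=\delta_k,\\
\norm{P(x_{k+1})}&\le\norm{(I-P'(x_k)U_k)P(x_k)}+\tfrac12K\norm v^2
\le\bigl(r+\tfrac s2\bigr)\norm{P(x_k)} .
\end{align*}
This proves the first two inequalities, and also the last assertion, since
$r=0$ when $k=0$. Substituting these bounds in \eqref{defect} and using
\eqref{square}, we get
\[
\delta_{k+1}\le\delta_k^2+(1+h)^2s\bigl(r+\tfrac s2\bigr)
\le\delta_k^2+\tfrac12(1+h)^2\delta_k^2=N_1\delta_k^2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $\theta=N_1h=\frac12(h^3+2h^2+3h)$. Since $0\le h\le a$,
\[
\theta\le1,\qquad S=\frac{1+h}{N_1}<1,\qquad S\theta=h(1+h)\le a+a^2<1 .
\]
We have $\delta_0\le h$ and $\norm{x_1-x_0}\le B\eta$, so $x_1\in G$.

Suppose that $x_0,\ldots,x_n\in G$ for some $n\ge1$. As $N_1h^2\le h$, the
condition $\delta_k\le h$ passes from each step to the next. Thus
Lemma~\ref{step} applies for $k=0,\ldots,n-1$, and
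$N_1\delta_{k+1}\le(N_1\delta_k)^2$ gives $N_1\delta_k\le\theta^{2^k}$.
Iterating the first two inequalities of the lemma, we find for $1\le k\le n$
\begin{equation}\label{prod}
\norm{U_k}\le(1+h)^kB,\qquad
\norm{P(x_k)}\le\tfrac12\,\delta_0\cdots\delta_{k-1}\,\eta
\le\tfrac12\,N_1^{-k}\,\theta^{2^k-1}\eta ,
\end{equation}
and therefore
\begin{equation}\label{len}
\norm{x_{k+1}-x_k}\le\tfrac12\,S^k\theta^{2^k-1}B\eta .
\end{equation}
Since $S^k\theta^{2^k-1}\le(S\theta)^k\le(a+a^2)^k$, it follows that
\[
\norm{x_{n+1}-x_0}\le\Bigl(1+\frac12\sum_{k=1}^\infty(a+a^2)^k\Bigr)B\eta
=\frac{2-a-a^2}{2(1-a-a^2)}\,B\eta ,
\]
that is, $x_{n+1}\in G$. By induction, all the approximations lie in $G$, and
\eqref{prod} and \eqref{len} hold for every $k\ge1$.

By \eqref{len} the sequence $\{x_n\}$ is Cauchy, so it has a limit $x^*\in G$.
By \eqref{prod} we have $P(x_n)\to0$, so $P(x^*)=0$. Finally, for $n\ge1$,
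\[
\norm{x_n-x^*}\le\frac12\sum_{k=n}^\infty S^k\theta^{2^k-1}B\eta
\le\frac{S^n\theta^{2^n-1}}{2(1-S)}\,B\eta .
\]
This is \eqref{err}, because $S\theta=h(1+h)$.
\end{proof}

\begin{remark}\label{zero}
For $h>0$ the estimate \eqref{err} extends to $n=0$. With
$t=\norm{x^*-x_0}/(B\eta)$, it then reads $t\le\frac1{2(1-S)}$. Taylor's
formula at $x_0$ gives
$\norm{P'(x_0)(x^*-x_0)}\le\eta+\frac12K\norm{x^*-x_0}^2$, so
$t\le1+\frac h2t^2$. As $h<\frac{12}{25}$, this implies $(3t-5)(2t-5)\ge0$.
But $x^*\in G$ and $a+a^2<\frac34$ give $t<\frac52$, and hence $t\le\frac53$.
Using $h\le\frac12$, we conclude that
\[
t\le1+\frac{25}{18}h\le\frac32+\frac25h
\le\frac32+\frac{h(1-h)}{1+h^2}=\frac1{2(1-S)} .
\]
\end{remark}

\end{document}
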